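# Sharp Approximation of the Controllability Energy of Nonlinear Systems by Invariant Densities and Kernel Gramians

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a stable, controllable linear system is driven by white noise, its invariant density $\rho$ is proportional to $e^{-L_c}$, where $L_c$ is the controllability energy. Bouvrie and Hamzi proposed to carry this relation over to nonlinear systems through a kernel estimator of $L_c$, and left the approximation error open. We prove that $|\log\rho+L_c|\le C(1+L_c)^\nu$ with $\nu<1$, at fixed noise and on the whole state space, for dissipative, uniformly controllable systems with additive noise. The noise may be degenerate, and the drift may be non-gradient and grow polynomially. For Lipschitz drifts with a quadratic Lyapunov function, $\nu=1/3$. This is optimal: two such systems can have the same invariant measure while their energies differ by this order. The logarithm of the Bouvrie–Hamzi estimator, suitably normalized, attains the same accuracy. With a well-chosen noise level it recovers the true energy from $m$ stationary samples at the minimax rate, which is $(\log m)^{-2/3}$.

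## 1. Introduction

Driving a system with noise and recording the states it visits is among the simplest experiments one can perform on it. For a linear system, this experiment also solves an optimal control problem. The covariance of the recorded states is the controllability gramian, and their density is proportional to $e^{-L_c}$, where $L_c(x)$ is the least input energy needed to reach $x$. For a nonlinear system, $L_c$ solves a Hamilton–Jacobi equation [20], the density solves a Fokker–Planck equation, and the identity fails. Newman and Krishnaprasad [17] used it as an approximation in model reduction. Bouvrie and Hamzi [6] built an estimator of $L_c$ from a gramian in a reproducing kernel Hilbert space (RKHS), under the modeling assumption that the system is nearly linear in that space. They analyzed its sampling error and left open how far it lies from the true energy.

In this paper we determine how accurately the invariant measure encodes the energy, and how much of this information the kernel gramian recovers. The main result, Theorem 3.1, is the bound
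$$
e^{-L_c(x)-C(1+L_c(x))^\nu}\le\rho(x)\le e^{-L_c(x)+C(1+L_c(x))^\nu},\qquad x\in\mathbb R^n,
$$
with an explicit $\nu<1$. It needs no small-noise limit, no detailed balance and no differentiability of $L_c$. It applies to underactuated nonlinear chains, to anharmonic oscillators held at different temperatures, and to fully forced Lorenz and Galerkin Navier–Stokes systems.

Theorem 4.1 shows that the remainder is a real loss of information, which no estimator can avoid. Theorems 5.1 and 5.2 then answer the question of [6] for this class. The kernel statistic estimates an exponential of the energy, and its logarithm is a minimax optimal estimator of the energy itself.

We treat constant input matrices only, and our controllability hypothesis is global. As in [6], the data are independent draws from the invariant measure.

## 2. Energies, Invariant Measures and Gramians: Background

In this section we fix notation, state the assumptions and list systems that satisfy them.

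### 2.1 Control Systems and Stochastic Differential Equations

Let $f\in C^1(\mathbb R^n;\mathbb R^n)$ with $f(0)=0$, and let $B\in\mathbb R^{n\times q}$. We consider
$$\dot\gamma=f(\gamma)+Bu\tag{1}$$
and, with $W$ a $q$-dimensional Brownian motion,
$$dX_t=f(X_t)\,dt+B\,dW_t.\tag{2}$$
A solution $(\gamma,u)$ of (1) is called a trajectory. The controllability energy is
$$L_c(x)=\inf\Big\{\tfrac12\int_0^T|u|^2dt:\ T>0,\ \gamma(0)=0,\ \gamma(T)=x\Big\}.$$
Under our assumptions $L_c$ is continuous, so allowing trajectories that leave the origin at time $-\infty$, as in [6, 20], gives the same function. We write
$$E=1+L_c,\qquad H(x,p)=f(x)\cdot p+\tfrac12|B^\top p|^2,\qquad \Delta_B=\operatorname{tr}(BB^\top\nabla^2).$$
Closed balls are denoted by $\mathbb B(x,r)$.

### 2.2 Empirical Gramians in RKHS

Let $K$ be a kernel with RKHS $\mathcal H$, and put $K_x=K(x,\cdot)$. Samples $x_1,\dots,x_m$ define the empirical gramian $\widehat W_c=\frac1m\sum_iK_{x_i}\otimes K_{x_i}$. The estimator of [6] is
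$$\hat L_c(x)=\tfrac12\big\langle(\widehat W_c+\lambda I)^{-2}\widehat W_cK_x,K_x\big\rangle=\tfrac1{2m}\,\mathbf k_c(x)^\top\big(\tfrac1mK_c+\lambda I\big)^{-2}\mathbf k_c(x),\tag{3}$$
where $K_c=(K(x_i,x_j))_{ij}$ and $\mathbf k_c(x)=(K(x,x_i))_i$. We use this formula as it stands, without centering the features.

### 2.3 Assumptions

**Assumption 2.1 (dissipativity).** There are $\Lambda\ge1$ and a $C^2$ function $U\ge1$ such that
$$|x|/\Lambda\le U\le\Lambda(1+|x|)^\Lambda,\qquad|\nabla U|\le\Lambda U,\qquad H(x,\nabla U)+\tfrac12|\Delta_BU|\le\Lambda-U/\Lambda .$$

The origin need not be stable.

**Definition 2.1.** Let $f_0\in C^1$ have bounded derivative. The pair $(f_0,B)$ is *uniformly controllable* if there are $\tau,\kappa>0$ and orthonormal $v_1,\dots,v_n\in L^2([0,\tau];\mathbb R^q)$ with the following property. For every measurable $A(\cdot)$ with values in the closed convex hull of the Jacobians of $f_0$, and every $a\in\mathbb R^n$, the solution of
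$$\dot\xi=A(t)\xi+B\sum_ia_iv_i,\qquad\xi(0)=0,$$
satisfies $|\xi(\tau)|\ge\kappa|a|$.

**Assumption 2.2 (controllability).** We have $f=f_0+Bg$, where $f_0(0)=0$, $g(0)=0$, the pair $(f_0,B)$ is uniformly controllable, and $g\in C^1$ satisfies $\|Dg\|\le\Lambda U^b$ for some $b\in[0,1)$.

By Lemma 3.1(ii) below, after enlarging $\Lambda$ there is always an $\ell\ge1$ with
$$E\le\Lambda U^\ell.\tag{4}$$
We fix such an $\ell$ and set
$$\nu=1-\frac{2(1-b)}{3\ell}.$$
In particular, $\nu=(1+2b)/3$ when $\ell=1$. Constants $c,C>0$ may change from line to line. In Sections 3 and 5.1 they depend only on $n,q,\Lambda,b,\ell,\tau,\kappa,\|B\|$ and $\sup\|Df_0\|$.

### 2.4 Examples

For linear $f_0$, Definition 2.1 is Kalman controllability. By Gronwall's inequality it survives perturbations with small Lipschitz constant. Cutting off the nonlinear terms therefore shows that every system (1) with a stable, controllable linearization agrees near the origin with one satisfying both assumptions.

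The following global examples all have $\ell=1$. The constants $\eta,\eta'>0$ are small.

**(a) Nonlinear chains.** Let $B=e_1$ and let $Df$ be bounded. For $i\ge2$, suppose that $f_i$ depends only on $x_{i-1},\dots,x_n$ and that $\partial f_i/\partial x_{i-1}\ge c$. Then $(f,B)$ is uniformly controllable.

To see this, rescale $[0,\tau]$ to $[0,1]$ and divide $\xi_i$ by $\tau^{i-1}$. Every entry of $A$ off the subdiagonal becomes $O(\tau)$, so it suffices to treat subdiagonal $A$. Take inputs that are constant on $n$ equal subintervals. If a nonzero input gave $\xi(1)=0$, then Rolle's argument, applied successively to $\xi_n,\dots,\xi_1$, would give it $n$ sign changes, which is impossible. Weak-$*$ compactness of the coefficients yields $\kappa>0$. If Assumption 2.1 holds with $U\asymp1+|x|^2$, then $b=0$ and $\nu=1/3$.

**(b) Confining polynomials.** Let $B$ be invertible, and let $f$ be a polynomial of degree $d$ with $x\cdot f\le C-c|x|^{d+1}$. Take $f_0=0$, $U=1+\eta|x|^{d+1}$ and $b=(d-1)/(d+1)$. Radial motion at speed $1+|\gamma|^d$ gives $\ell=1$. The numerical example of [6] is of this type.

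**(c) Fluid models.** Let $B$ be invertible, and let $f$ be quadratic with
$$-C(1+|x|^2)\le(x-x_*)\cdot f(x)\le C-c|x|^2$$
for some $x_*$. This covers Lorenz-63, Lorenz-96 and Galerkin truncations of the Navier–Stokes equations, with the origin placed at an equilibrium. Take $f_0=0$, $U=1+\eta|x-x_*|^2$ and $b=1/2$. Running the feedback $Bu=M(\gamma-x_*)$ backward in time, with $M$ large, gives $\ell=1$. Hence $\nu=2/3$.

**(d) Oscillators out of equilibrium.** Consider $\ddot y=-\Gamma\dot y-\nabla V(y)+\Sigma u$, with $\Gamma$ positive definite and $\Sigma$ any invertible matrix. Let $V$ be a polynomial of degree $2d$ with positive definite leading part and $\nabla V(0)=0$. Take $f_0(y,\dot y)=(\dot y,0)$,
$$U=C+\eta\big(\tfrac12|\dot y|^2+V+\eta'y\cdot\dot y\big),$$
and $b=1-1/d$. Running $\Sigma u=2\Gamma\dot y$ backward in time gives $\ell=1$.

## 3. Invariant Densities of Nonlinear Systems at Fixed Noise

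In this section we compare $\rho$ with $e^{-L_c}$.

As the noise tends to zero, such a comparison is part of Freidlin–Wentzell theory [10], where $L_c$ is the quasipotential. Limit theorems for densities appear in [2, 11, 16], and prefactors are studied under additional regularity of the quasipotential in [12, 15, 21]. At fixed noise, Lyapunov functions and Harnack inequalities give upper and lower bounds for invariant densities [4, 14], but the two exponents do not in general match.

For transition densities, Norris and Stroock [18] proved bounds governed by the exact energy, with lower-order corrections, for uniformly elliptic operators. Theirs is the closest antecedent of Theorem 3.1 known to us. For degenerate chains and kinetic equations, the two-sided bounds of [8, 9] have different constants in the two exponents. We know of no earlier result that identifies the leading term of $\log\rho$ at infinity for a general class of non-gradient systems.

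### 3.1 Preliminary Estimates

Assumptions 2.1 and 2.2 are in force throughout this section. Replacing $(f,B)$ by $(\tau f,\sqrt\tau B)$ changes neither $L_c$ nor the invariant measures, so we take $\tau=1$.

For a continuous path $w$ on $[0,1]$ with $w_0=0$, let $F(z,w)$ be the solution of
$$y_t=z+\int_0^tf_0(y_s)\,ds+Bw_t.$$
Gronwall's inequality gives
$$\|F(z,w)-F(z',w')\|_\infty\le C\big(|z-z'|+\|w-w'\|_\infty\big).\tag{5}$$
Put $h^a_t=\int_0^t\sum_ia_iv_i\,ds$. The difference of two solutions satisfies a linear equation of the kind in Definition 2.1. Hence the endpoint $F_1$ satisfies
$$\kappa|a-a'|\le|F_1(z,w+h^a)-F_1(z,w+h^{a'})|\le C|a-a'|.\tag{6}$$
By invariance of domain, $a\mapsto F_1(z,w+h^a)$ is a bi-Lipschitz bijection of $\mathbb R^n$. We denote its inverse by $x\mapsto\alpha(x;z,w)$.

Trajectories of (1) on $[0,1]$ are exactly the paths $\gamma=F(z,\zeta)$ with $\dot\zeta=u+g(\gamma)$. Also, $U(y)\le e^{\Lambda|x-y|}U(x)$, so
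$$|g(x)-g(y)|\le C_MU(x)^b|x-y|\qquad\text{for }|x-y|\le M.\tag{7}$$

**Lemma 3.1.**

(i) *Along any trajectory,*
$$\tfrac{d}{dt}U(\gamma)\le\Lambda-U(\gamma)/\Lambda+\tfrac12|u|^2.\tag{8}$$
*If $\gamma(0)=0$, then $U(\gamma(t))\le\Lambda^2+\frac12\int_0^t|u|^2$. In particular, $U\le\Lambda^2+L_c$.*

(ii) *Any two points of $\mathbb B(0,R)$ are joined in time one by a trajectory in $\mathbb B(0,CR)$ with energy at most $C(1+R)^C$. If $g=0$, the energy is at most $CR^2$.*

(iii) *If $|x-y|\le cE(x)^{-2}$, then $|L_c(x)-L_c(y)|\le CE(x)^2|x-y|$. Moreover, $H(x,\nabla L_c)\le0$ almost everywhere.*

*Proof.* For (i), use $\nabla U\cdot Bu\le\frac12|B^\top\nabla U|^2+\frac12|u|^2$, and then apply (8) to $(U-\Lambda^2)_+$.

For (ii), join $z$ to $x$ by $F(z,h^a)$ with $a=\alpha(x;z,0)$. By (5) and (6), $|a|\le CR$ and the path stays in $\mathbb B(0,CR)$. Its control is $\dot h^a-g(\gamma)$, and $g$ grows polynomially.

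For (iii), take an almost optimal trajectory from $0$ to $x$. By waiting at the origin we may assume that it lasts at least one unit of time. Write its last unit segment as $\gamma=F(z,\zeta)$. For $|x-y|\le1$, replace that segment by $\gamma'=F(z,\zeta+h^a)$, where $a=\alpha(y;z,\zeta)$ satisfies $|a|\le|x-y|/\kappa$.

The control changes by $\dot h^a+g(\gamma)-g(\gamma')$. By (i) and (7), this has $L^2$ norm at most $CE(x)|x-y|$. Therefore
$$L_c(y)\le L_c(x)+CE(x)^2|x-y|.$$
In the stated range this gives $E(y)\le2E(x)$, and we may exchange $x$ and $y$.

Finally, let $L_c$ be differentiable at $x$. Applying a constant control $u$ for a short time gives $\nabla L_c\cdot(f+Bu)\le\frac12|u|^2$. Take $u=B^\top\nabla L_c$. ∎

The generator $\mathcal G$ of (2) satisfies
$$\mathcal Ge^U\le(\Lambda-U/\Lambda)e^U\le C-e^U.$$
By the standard Lyapunov criteria, (2) does not explode, it has an invariant probability measure, and every such measure $\mu$ satisfies
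$$\int e^Ud\mu\le C.\tag{9}$$

The next lemma replaces the Harnack inequality, which is not available here. The use of the Sobolev norm of the $p$-th root of a density is borrowed from the theory of differentiable measures [3]. We will take $p$ comparable to the energy.

**Lemma 3.2.** *Every invariant probability measure $\mu$ has a density $\rho\le C$ with the following property. If $p\ge2n$, $\rho(x)\ge e^{-p}$ and $|x-y|\le cp^{-4}$, then $C^{-1}\le\rho(y)/\rho(x)\le C$.*

*Proof.* Let $X$ be stationary with law $\mu$, and put $Z=W+\int_0^\cdot g(X)\,dt$. Then $X=F(X_0,Z)$ on $[0,1]$. Let $\mathbb P$ be the law of $(X_0,Z)$, and let $\mathbb Q$ be the product of $\mu$ and Wiener measure.

For every $(z,w)$, the path $Y=F(z,w)$ satisfies $\int_0^1|g(Y)|^2dt<\infty$. Under this condition, Girsanov's theorem [13, Theorem 7.7] says that $\mathbb P$ and $\mathbb Q$ are equivalent, with
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\int_0^1g(Y)\cdot dw-\tfrac12\int_0^1|g(Y)|^2dt\Big).\tag{10}$$

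Write $w=w^\perp+h^a$ with $a_i=\int v_i\cdot dw$. Under $\mathbb Q$, the vector $a$ is standard Gaussian and independent of $\omega=(z,w^\perp)$. Let $\mathbb Q^\perp$ be the law of $\omega$. Then
$$\mathbb P=\pi(a,\omega)\,da\,\mathbb Q^\perp(d\omega),$$
where $\pi$ is the product of (10) and the Gaussian density of $a$.

Fix $d\in\mathbb R^n$ with $|d|\le1$, and put $\theta=\dot h^d+g(Y)-g(F(z,w+h^d))$. Substituting in (10) and using $dw=dW+g(Y)\,dt$ gives, $\mathbb P$-almost surely,
$$D_d:=\log\frac{\pi(a,\omega)}{\pi(a+d,\omega)}=\int_0^1\theta\cdot dW+\tfrac12\int_0^1|\theta|^2dt.$$
The process $\theta$ is adapted. By (5) and (7), $|\theta_t|\le|\dot h^d_t|+C|d|U(X_t)$. By (9), $\|U(X_t)\|_{L^p}\le Cp$. The Burkholder–Davis–Gundy inequality, whose $L^p$ constant is $O(\sqrt p)$, now gives
$$\|D_d\|_{L^p(\mathbb P)}\le Cp^2|d|.$$

For $s,t>0$ we have $|s^{1/p}-t^{1/p}|^p\le p^{-p}(s+t)|\log(s/t)|^p$. Hence
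$$\iint\big|\pi^{1/p}(a+d,\omega)-\pi^{1/p}(a,\omega)\big|^p\,da\,d\mathbb Q^\perp\le p^{-p}\,\mathbb E_{\mathbb P}\big(|D_d|^p+|D_{-d}|^p\big)\le(Cp|d|)^p.$$
Thus $\nabla_a\pi^{1/p}$ exists weakly and has norm at most $Cp$ in $L^p(da\,d\mathbb Q^\perp)$.

Choose the version of $\pi$ that is continuous in $a$ for almost every $\omega$. Morrey's inequality with exponent $2n$ on a ball, followed by Hölder's inequality, gives
$$|\pi^{1/p}(a,\omega)-\pi^{1/p}(a',\omega)|\le C|a-a'|^{1/2}\,\|\nabla_a\pi^{1/p}(\cdot,\omega)\|_{L^p(\mathbb R^n)}$$
for $|a-a'|\le1/\kappa$, with $C$ independent of $p\ge2n$.

Now set
$$\tilde\rho(x)=\int\pi(\alpha(x;\omega),\omega)\,\mathbb Q^\perp(d\omega).$$
By (6) and the change of variables $x=F_1(z,w^\perp+h^a)$, the law $\mu$ of $X_1$ has a density between $c\tilde\rho$ and $C\tilde\rho$. We choose a version $\rho$ for which this holds everywhere. Minkowski's inequality in $L^p(\mathbb Q^\perp)$ gives
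$$\tilde\rho(x)^{1/p}\le\tilde\rho(y)^{1/p}+Cp|x-y|^{1/2}\qquad\text{for }|x-y|\le1.$$

Taking $p=2n$ and using $\int\tilde\rho\le C$ shows that $\tilde\rho\le C$. If $\rho(x)\ge e^{-p}$, then $\tilde\rho(x)^{1/p}\ge c$. For $|x-y|\le cp^{-4}$, the ratio $(\tilde\rho(y)/\tilde\rho(x))^{1/p}$ therefore lies within $1/(2p)$ of $1$. Raising it to the power $p$ finishes the proof. ∎

The last lemma bounds from below the probability of following a trajectory for one unit of time.

**Lemma 3.3.** *Let $(\gamma,u)$ be a trajectory on $[0,1]$, and put*
$$S=\max_tU(\gamma(t))+\tfrac12\|u\|_2^2,\qquad r=S^{-(1+2b)/6}.$$
*If $|z-\gamma(0)|\le r$ and $0<s\le r$, then*
$$\mathbb P_z\big(|X_1-\gamma(1)|\le s\big)\ge s^C\exp\big(-\tfrac12\|u\|_2^2-Cr^{-2}\big).$$

*Proof.* Write $\gamma=F(\gamma(0),\zeta)$. Let $V$ be a Brownian motion, and put
$$Y=F(z,\zeta+V),\qquad\theta=u+g(\gamma)-g(Y).$$
By (10), with $z$ fixed, and the Cameron–Martin formula, the probability in question equals
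$$\mathbb E\Big[\mathbf 1_{\{|Y_1-\gamma(1)|\le s\}}\exp\Big(-\int_0^1\theta\cdot dV-\tfrac12\|\theta\|_2^2\Big)\Big].\tag{11}$$

Decompose $V=V^\perp+h^a$ as before. Let $\Omega$ be the event
$$\|V^\perp\|_\infty\le r,\qquad\int_0^1u\cdot dV^\perp\le0,\qquad|Y_1-\gamma(1)|\le s.$$
By Anderson's inequality and the Brownian small-ball estimate, the first condition has probability at least $\mathbb P(\|V\|_\infty\le r)\ge e^{-C/r^2}$. By symmetry, the second costs at most a factor $2$.

Given such a $V^\perp$, (5) and (6) show that the set of $a$ satisfying the third condition lies in $\mathbb B(0,Cr)$ and contains a ball of radius $cs$. Hence
$$\mathbb P(\Omega)\ge e^{-R},\qquad R=C\big(r^{-2}+\log(1/s)\big)\ge1.$$

On $\Omega$ we have $|a|\le Cr$ and $\|Y-\gamma\|_\infty\le Cr$, so $\|\theta-u\|_2\le CS^br$. The choice of $r$ gives $S^{1/2+b}r=r^{-2}$ and $S^br\le r^{-1}$. Consequently, on $\Omega$,
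$$\tfrac12\|\theta\|_2^2\le\tfrac12\|u\|_2^2+Cr^{-2},\qquad\int_0^1u\cdot dV\le\|u\|_2|a|\le Cr^{-2}.$$

The martingale $M=\int(\theta-u)\cdot dV$ satisfies $\langle M\rangle_1\le CR$ on $\Omega$. For $C'$ large, the exponential martingale inequality gives
$$\mathbb P\big(M_1>C'R,\ \langle M\rangle_1\le CR\big)\le\tfrac12e^{-R}.$$
Restricting (11) to $\Omega\cap\{M_1\le C'R\}$ proves the lemma. ∎

### 3.2 The Two-Sided Bound

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, equation (2) has a unique invariant probability measure $\mu$. Its density $\rho$ has the following properties.*

(i) *For every $x\in\mathbb R^n$,*
$$|\log\rho(x)+L_c(x)|\le C(1+L_c(x))^\nu.$$
*In particular, $-\log\rho(x)/L_c(x)\to1$ as $|x|\to\infty$.*

(ii) *If $\ell=1$ and $\operatorname{div}f\ge-\Lambda$, then $\rho\le C(1+L_c)^Ce^{-L_c}$.*

(iii) *If $D$ is a closed half-space and $I=\min_DL_c$, then $|\log\mu(D)+I|\le C(1+I)^\nu$.*

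*Proof.* Let $\mu$ be any invariant probability measure, with density $\rho$ as in Lemma 3.2.

*Step 1: a weighted $L^2$ bound.* We follow Agmon's method [1]. The density satisfies $\frac12\Delta_B\rho=\operatorname{div}(f\rho)$ in distributions. Let $\rho_\eta$ be its mollification. Since $\rho$ is bounded and $f\in C^1$, Friedrichs' commutator lemma gives
$$\tfrac12\Delta_B\rho_\eta-\operatorname{div}(f\rho_\eta)\to0\quad\text{in }L^2_{\rm loc}.$$
Multiply by $\phi^2\rho_\eta$, where $\phi$ is Lipschitz with compact support, and integrate by parts. This yields
$$\int\rho^2\Big(\tfrac12|B^\top\nabla\phi|^2+\phi f\cdot\nabla\phi-\tfrac12\phi^2\operatorname{div}f\Big)=\lim_{\eta\to0}\tfrac12\int|B^\top\nabla(\phi\rho_\eta)|^2\ge0.\tag{12}$$

Choose $\beta\in[0,1)$ with $\operatorname{div}f\ge-CU^\beta$. We take $\beta=b$ for (i) and $\beta=0$ for (ii). For a large constant $M$, define $\chi$ and $\Phi$ by $\chi(0)=\Phi(0)=0$ and
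$$\chi'(s)=\min(1,Ms^{\beta-1}),\qquad\Phi'(t)=1-\chi'\big(((1+t)/\Lambda)^{1/\ell}\big).$$
For $j\in\mathbb N$, put $\psi=\Phi(\min(L_c,j))+\chi(U)$.

Since $\chi'$ is nonincreasing, (4) shows that almost everywhere
$$\nabla\psi=t\,\nabla L_c+\chi'(U)\nabla U\qquad\text{for some }0\le t\le1-\chi'(U).$$
The function $H(x,\cdot)$ is convex and vanishes at $0$. Lemma 3.1(iii) therefore gives
$$H(x,\nabla\psi)-\tfrac12\operatorname{div}f\le\Lambda-\frac{\min(U,MU^\beta)}{\Lambda}+CU^\beta.$$
Fix $M$ so large that the right side is at most $-1$ outside a set $\{U\le C\}$. On that set, both the right side and $\psi$ are bounded independently of $j$.

Apply (12) with $\phi=e^\psi\phi_0(x/R)$, where $\phi_0$ is a smooth cutoff equal to $1$ near $0$, and let $R\to\infty$. Dominated convergence applies by (9), because $\rho$ is bounded, $2\psi\le C_j+U/2$, and $f$, $\operatorname{div}f$ and $\nabla\psi$ grow polynomially. We obtain $\int\rho^2e^{2\psi}\le C$. Letting $j\to\infty$ gives
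$$\int\rho^2e^{2\Phi(L_c)}\le C,\qquad\text{where}\quad L_c\ge\Phi(L_c)\ge L_c-C\int_1^Es^{-(1-\beta)/\ell}ds.\tag{13}$$

*Step 2: the upper bound.* Fix $x$ and let $p=2n+L_c(x)$. If $\rho(x)<e^{-p}$, there is nothing to prove. Otherwise, Lemmas 3.2 and 3.1(iii) show that $\rho\ge c\rho(x)$ and $\Phi(L_c)\ge\Phi(L_c(x))-C$ on $\mathbb B(x,cp^{-4})$. Then (13) gives
$$\rho(x)\le Cp^{2n}e^{-\Phi(L_c(x))}.$$
The last integral in (13) is at most $CE^\nu$ when $\beta=b$. It equals $\log E$ when $\beta=0$ and $\ell=1$. This proves (ii) and the upper bound in (i).

*Step 3: summing the errors along an almost optimal trajectory.* Take a trajectory from $0$ to $x$ on $[0,T]$, with $T$ a positive integer. Let $J(t)=\frac12\int_0^t|u|^2$, and choose the trajectory so that $J(T)\le L_c(x)+1$. Since $L_c(x)\le L_c(\gamma(t))+J(T)-J(t)$, we have
$$J(t)\le E(\gamma(t))\le\Lambda U(\gamma(t))^\ell.\tag{14}$$

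Let $j_0$ be the largest integer in $[0,T-1]$ with $J(j_0)\le\Lambda(2\Lambda^2)^\ell$. Lemma 3.1(i) gives $U(\gamma(j_0))\le C$. On $(j_0+1,T]$, (14) gives $U(\gamma)\ge2\Lambda^2$, so that $\Lambda-U/\Lambda\le-U/(2\Lambda)$ there. Integrating (8), we find
$$\int_{j_0}^jU(\gamma)\,dt\le C(1+J(j)),\qquad j_0<j\le T.$$

Let $S_j$ and $r_j$ be the quantities of Lemma 3.3 for the interval $[j-1,j]$. Lemma 3.1(i) gives $S_{j_0+1}\le\Lambda^2+2J(j_0+1)$. For $j\ge j_0+2$, (8) and $U\ge1$ give
$$S_j\le C\int_{j-2}^{j-1}U(\gamma)\,dt+2\big(J(j)-J(j-2)\big).$$
Together with (14), these estimates show that the partial sums $\Sigma_j=\sum_{j_0<i\le j}S_i$ satisfy
$$\Sigma_j\le C(1+J(j))\le CS_j^\ell.$$
It follows that
$$\sum_{j>j_0}r_j^{-2}=\sum_{j>j_0}S_j\,S_j^{-2(1-b)/3}\le C\sum_{j>j_0}S_j\Sigma_j^{\nu-1}\le C\int_0^{\Sigma_T}t^{\nu-1}dt\le CE(x)^\nu.\tag{15}$$
This bound does not depend on $T$.

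*Step 4: the lower bound.* By (9), some ball $\mathbb B(0,C)$ has $\mu$-measure at least $1/2$. Invariance, Lemma 3.1(ii) and Lemma 3.3 then give $\mu(\mathbb B(\gamma(j_0),s))\ge cs^C$ for all $s\le1$.

Use this with radius $r_{j_0+1}$. Then apply the Markov property and Lemma 3.3 on each following interval. The target radius is $\min(r_j,r_{j+1})$ for $j<T$, and $s$ for $j=T$. By (15) and the inequality $\log(1/r)\le r^{-2}$,
$$\mu(\mathbb B(x,s))\ge s^C\exp\big(-L_c(x)-CE(x)^\nu\big)\qquad\text{for }s\le r_T.$$
Here $r_T\ge cE(x)^{-1/2}$.

Take $p=C_1E(x)$ and $s=cp^{-4}$. If $C_1$ is large, then $p\ge2n$, $s\le r_T$, the ball has volume at most $1$, and the right side exceeds $e^{-p}$. Some $y$ in the ball thus has $\rho(y)\ge\mu(\mathbb B(x,s))\ge e^{-p}$. Lemma 3.2 gives $\rho(x)\ge c\rho(y)$, which completes (i).

*Step 5: uniqueness and (iii).* Every invariant probability measure has a positive density. Distinct ergodic measures are mutually singular, so $\mu$ is unique.

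For the upper bound in (iii), sum (i) over the sets $\{I+j\le L_c<I+j+1\}$, $j\ge0$. By Lemma 3.1(i), their volumes are at most $C(1+I+j)^n$. For the lower bound, integrate (i) over a half-ball in $D$ of radius $c(1+I)^{-2}$ centered at a minimizer, and use Lemma 3.1(iii). ∎

## 4. Limits of the Approximation

In this section we show that the exponent $(1+2b)/3$ and the restriction $b<1$ are optimal. We also show that Hörmander's condition cannot replace Assumption 2.2.

### 4.1 Two Systems with the Same Invariant Measure

It is classical that an invariant density does not determine the drift, since a divergence-free probability current may be added. For linear systems this freedom leaves $L_c$ unchanged. For nonlinear systems it can change $L_c$ by the full remainder in Theorem 3.1.

**Theorem 4.1.** *Let $b\in[0,1]$, $n=2$ and $B=I$. There are smooth vector fields $f^0,f^1$ with bounded divergence, satisfying*
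$$|f^i(x)+x|\le|x|/2,\qquad\|Df^i(x)\|\le C(1+|x|)^{2b},$$
*that have the same invariant measure, and whose energies satisfy*
$$L_c^0(x)-L_c^1(x)\ge c|x|^{2(1+2b)/3}$$
*at $x=2^je_1$ for all large integers $j$.*

These systems satisfy Assumption 2.1 with $U=1+|x|^2/4$, and $L_c^i\asymp|x|^2$. For $b<1$ they satisfy Assumption 2.2 with $\ell=1$, and the gap has order $L_c^\nu$. For $b=1$ the gap has order $L_c$, so $-\log\rho/L_c\to1$ fails for at least one of them.

*Proof.* We use polar coordinates $(r,\vartheta)$. Vector fields have radial and angular components $f_r$ and $f_\vartheta$. If $f=-x$ near $0$ and $f_r<0$ away from $0$, then
$$\int_0^R2\min_\vartheta(-f_r)\,dr\le L_c(Re_1)\le\int_0^R\big(|f|-f_r\big)\big|_{\vartheta=0}\,dr.\tag{16}$$
The lower bound follows from $\frac12|u|^2\ge\frac12(\dot r-f_r)^2\ge2\dot r\min_\vartheta(-f_r)$. The upper bound is the cost of following the ray at speed $|f|$.

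*Systems with a prescribed density.* Consider noise $\sqrt\varepsilon\,dW$, drift $f=-x+v$, and the density $e^{-r^2/\varepsilon}\phi$ with $\phi>0$. The probability current is $e^{-r^2/\varepsilon}(\phi v-\frac\varepsilon2\nabla\phi)$. It equals the divergence-free field $(r^{-1}\partial_\vartheta,-\partial_r)(e^{-r^2/\varepsilon}\Psi)$ exactly when
$$\phi v_r=\frac\varepsilon2\partial_r\phi+\frac1r\partial_\vartheta\Psi,\qquad\phi v_\vartheta=\frac{\varepsilon}{2r}\partial_\vartheta\phi+\frac{2r}{\varepsilon}\Psi-\partial_r\Psi.\tag{17}$$
Every choice of $\Psi$ therefore gives a drift for which this density solves the stationary Fokker–Planck equation.

*A periodic profile.* Choose a smooth $2\pi$-periodic function $P$ with $|P|\le1/2$ such that $-P''/(1+P)$ is maximal at $0$ and
$$\beta_*:=P'(0)/(1+P(0))\ne0.$$
A translate of $\eta P_0$, with $P_0(y)=\cos y+\frac18\sin2y$ and $\eta$ small, has these properties. Indeed, $-P_0''$ has its only global maximum at $\pi/6$, where $P_0'=-3/8$.

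*One annulus.* Let $N\ge1$ be an integer such that $\sigma=\varepsilon N$ is small, and put $y=N\vartheta$. Take $\chi\in C_c^\infty((1,2))$ with $0\le\chi\le1$. For $\beta\in\{0,\beta_*\}$, set
$$\phi=1+\chi(r)P(y),\qquad\Psi=\frac{\varepsilon\sigma}{4r^2}\big(2\beta\chi\phi-\partial_y\phi\big).$$
Then (17) gives
$$v_r=\frac{\sigma^2}{4r^3}\,\frac{2\beta\chi\,\partial_y\phi-\partial_y^2\phi}{\phi}+\frac{\varepsilon\,\partial_r\phi}{2\phi},\qquad v_\vartheta=\frac{\sigma\beta\chi}{r}-\frac{\partial_r\Psi}{\phi}.$$
The field $v$ is supported in $1<r<2$. The first term of $v_\vartheta$ does not depend on $\vartheta$, so
$$|v|\le C\sigma,\qquad\|Dv\|\le C(\sigma+\sigma^3/\varepsilon),\qquad|\operatorname{div}v|\le C.$$

Let $f^0$ correspond to $\beta=0$ and $f^1$ to $\beta=\beta_*$. Then
$$2\min_\vartheta(-f^0_r)=2r-\frac{\sigma^2}{2r^3}\Big[\max_y\frac{-\partial_y^2\phi}{\phi}\Big]+O(\varepsilon).$$
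Using $|f|-f_r\le-2f_r+f_\vartheta^2/(2|f_r|)$, we also have on the ray $\vartheta=0$
$$|f^1|-f^1_r\le2r-\frac{\sigma^2}{2r^3}\Big[\frac{2\beta_*\chi\,\partial_y\phi-\partial_y^2\phi}{\phi}-\beta_*^2\chi^2\Big]_{y=0}+O(\varepsilon+\sigma^4).$$
Where $\chi=1$, the second bracket exceeds the first by exactly $\beta_*^2$. Both brackets are bounded independently of the choice of $\chi$. Fix $\chi$ equal to $1$ outside a sufficiently small subset of $(1,2)$. Then
$$\int_1^2\Big(2\min_\vartheta(-f^0_r)-\big(|f^1|-f^1_r\big)\big|_{\vartheta=0}\Big)dr\ge c\sigma^2-C(\varepsilon+\sigma^4).\tag{18}$$

*All annuli.* For $R=2^j$, take $\varepsilon=R^{-2}$ and $N=\lfloor\eta'R^{(4+2b)/3}\rfloor$. Then $\sigma\le\eta'$, $\sigma^3/\varepsilon\le R^{2b}$, and $\sigma^2/\varepsilon\asymp R^{2(1+2b)/3}$ for large $j$. If $\eta'$ is small and $j\ge j_1$ is large, the right side of (18) is at least $c\sigma^2/2$.

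Place the field $Rv(x/R)$ and the factor $\phi(x/R)$ on each annulus $R<|x|<2R$, $j\ge j_1$. This scaling makes the noise level $1$, preserves the bounds on $Dv$ and $\operatorname{div}v$, and multiplies (18) by $R^2$.

The two resulting elliptic diffusions do not explode. Their stationary Fokker–Planck equations have a common smooth, positive, integrable solution, so they have the same invariant measure. Summing (18) over the annuli and applying (16) proves the theorem. ∎

### 4.2 Comments on Hörmander's Condition

Consider the quadratic system
$$dX=(-X-XY)\,dt+dW^1,\qquad dY=(-Y+YZ+X^2)\,dt,\qquad dZ=(-Z-Y^2)\,dt+dW^2.$$
Its nonlinearity conserves the Euclidean norm. Thus Assumption 2.1 holds with a quadratic $U$, and $\|Df\|\le CU^{1/2}$. Its linearization is not controllable, but Hörmander's condition holds because $[\partial_x,[\partial_x,f]]=2\partial_y$. The half-space $\{y\ge0\}$ is invariant and so carries an invariant probability measure $\mu$. The energy fails to predict the tail of $\mu$ even to leading order.

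**Proposition 4.1.** *We have $L_c(0,0,R)\le R^2$, whereas $R^{-2}\log\mu\{z\ge R\}\to-\infty$ as $R\to\infty$.*

*Proof.* On the $z$-axis, with the first control set to zero, the system is $\dot z=-z+u$. This gives the first claim.

For the second, fix $M$, let $R$ be large, and run the stationary process. Since $e^{U-\Lambda t}$ is a supermartingale along it, (9) shows that it stays in $\mathbb B(0,C_MR)$ on $[0,1]$, except on an event of probability $e^{-MR^2}$. Choose $t_0\le\min(1,1/(4C_M))$ so small that $W^2$ oscillates by at most $R/4$ on $[0,t_0]$, except on another such event.

Outside these two events, $Z_{t_0}\ge R$ forces $Z\ge R/2$ on $[0,t_0]$. Since $Y\ge0$,
$$C_MR\ge Y_{t_0}\ge e^{(R/2-1)t_0/2}\int_0^{t_0/2}X_t^2\,dt.$$
Hence $X_0+W^1_t=X_t+\int_0^tX(1+Y)\,ds$ has norm at most $e^{-c_MR}$ in $L^2(0,t_0/2)$. The probability that a Brownian path lies within a small distance $\eta$ of the constants in this space is at most $e^{-c/\eta^2}$. Therefore $\mu\{z\ge R\}\le3e^{-MR^2}$ for large $R$. ∎

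## 5. Estimation of the Controllability Energy in RKHS

We now return to the estimator (3), with the Laplacian kernel, which is among those admitted in [6].

Pauwels, Bach and Vert [19] showed that the population quantity $\langle(W_c+\lambda I)^{-1}K_x,K_x\rangle$, where $W_c=\mathbb E\widehat W_c$, behaves like a negative power of the density at a fixed point as $\lambda\to0$. The scaling below is theirs. We need a finite-sample version for (3) that holds uniformly far into the tails, and Lemma 3.2 makes this possible.

### 5.1 The Approximation Error

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Form $\hat L_c$ from $m$ independent samples of $\mu$, with $K(x,y)=e^{-|x-y|}$ and $\lambda=1/m$, and put*
$$\tilde L_c=(n+1)\log\hat L_c-n\log m.$$
*Fix $\theta\in(0,1)$. For all sufficiently large $m$, with probability at least $1-m^{-2}$, every $x$ with $L_c(x)\le\theta\log m$ satisfies*

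(i) $\;|\tilde L_c(x)+\log\rho(x)|\le C$;

(ii) $\;|\tilde L_c(x)-L_c(x)|\le C(1+L_c(x))^\nu$.

*The threshold for $m$ depends only on $\theta$ and on the data that determine $C$.*

*Proof.* Let $\hat\mu$ be the empirical measure. Balls have finite Vapnik–Chervonenkis dimension, so the relative deviation inequalities [5, Theorem 5.1] apply. With probability at least $1-m^{-2}$, every ball of $\mu$-measure at least $C(\log m)/m$ satisfies $\frac12\le\hat\mu/\mu\le2$. We work on this event.

For the stated $x$ and large $m$, Theorem 3.1 gives $\rho(x)\ge m^{-(1+\theta)/2}$. Thus
$$\delta:=(m\rho(x))^{-1/(n+1)}\le m^{-(1-\theta)/(2n+2)}.$$
Apply Lemma 3.2 with $p=\log m$. For any fixed $M\ge1$ and large $m$, it gives
$$\mu(\mathbb B(x,M\delta))\asymp\rho(x)(M\delta)^n=\frac{M^n}{m\delta}.\tag{19}$$
Since $1/\delta$ exceeds any fixed multiple of $\log m$, (19) also holds for $\hat\mu$.

Let $w=(\widehat W_c+\lambda I)^{-1}K_x$. Then $2\hat L_c(x)=\hat\mu(w^2)$, and
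$$\varphi(x)=\hat\mu(w\varphi)+\lambda\langle w,\varphi\rangle\qquad\text{for all }\varphi\in\mathcal H.\tag{20}$$
In particular, $Q:=w(x)=\hat\mu(w^2)+\lambda\|w\|^2$.

Since $\|K_x-K_y\|^2\le2|x-y|$, we have $w(x)^2\le2w(y)^2+4\delta\|w\|^2$ for $y\in\mathbb B(x,\delta)$. Averaging over the samples in this ball gives
$$Q^2\le\frac{2\hat\mu(w^2)}{\hat\mu(\mathbb B(x,\delta))}+4\delta\|w\|^2\le Cm\delta\,Q.$$
Hence $2\hat L_c(x)\le Q\le Cm\delta$.

For the reverse bound, let $\varphi(y)=\varphi_0((y-x)/(M\delta))$, where $\varphi_0$ is smooth, supported in the unit ball, and satisfies $0\le\varphi_0\le1=\varphi_0(0)$. The norm of $\mathcal H$ is a multiple of the Sobolev norm of order $(n+1)/2$. Thus $\|\varphi\|^2\le C/(M\delta)$ when $M\delta\le1$, and
$$\lambda|\langle w,\varphi\rangle|\le\sqrt{\lambda Q}\,\|\varphi\|\le CM^{-1/2}.$$
Fix $M$ so that this is at most $1/2$. Then (20) and the Cauchy–Schwarz inequality give
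$$\tfrac14\le\hat\mu(w^2)\,\hat\mu(\mathbb B(x,M\delta)).$$
By (19), $\hat L_c(x)\ge cm\delta$.

We have shown that $\hat L_c(x)^{n+1}\asymp(m\delta)^{n+1}=m^n/\rho(x)$, which is (i). Part (ii) follows from Theorem 3.1. ∎

Thus $\hat L_c$ itself diverges as $m\to\infty$, and the density is recovered, up to a bounded factor, by $m^n\hat L_c^{-(n+1)}$. This does not contradict the consistency theorem of [6]. Its range condition on $K_x$ fails here, because point evaluation is unbounded in $L^2(\mu)$. By Theorem 4.1, when $\ell=1$ no estimator based on $\mu$ can improve the order of (ii) over the class, even with infinitely many samples.

### 5.2 The Optimal Rate

The remaining error can be reduced by lowering the noise, at the price of visiting distant states less often. We now find the best compromise.

Fix $n\ge2$ and a large $\Lambda$. Let $\mathcal S$ be the class of pairs $(f,B)$, with $q\le n$ and $f(0)=0$, such that:

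- $\|B\|\le\Lambda$ and $\sup\|Df\|\le\Lambda$;
- $(f,B)$ is uniformly controllable with $\tau,\kappa\in[1/\Lambda,\Lambda]$;
- $x^\top\Pi f(x)\le-|x|^2$ for some symmetric $\Pi$ with $\Lambda^{-1}I\le\Pi\le\Lambda I$.

Let $\mu_\varepsilon$ be the invariant measure of $dX=f(X)\,dt+\sqrt\varepsilon B\,dW$. The experimenter chooses one level $\varepsilon$ and receives $m$ independent samples of $\mu_\varepsilon$.

**Theorem 5.2.** *As $m\to\infty$,*
$$\inf_{\varepsilon>0}\ \inf_{\hat V}\ \sup_{(f,B)\in\mathcal S}\ \mathbb E\sup_{|x|\le1}|\hat V(x)-L_c(x)|\ \asymp\ (\log m)^{-2/3},$$
*where $\hat V$ ranges over all estimators. The rate is attained by a rescaled and truncated $\tilde L_c$, with $\varepsilon\asymp1/\log m$.*

*Proof.* Members of $\mathcal S$ satisfy our assumptions with $g=0$, $b=0$, $\ell=1$ and $U=1+\eta x^\top\Pi x$, all with uniform constants. Lemma 3.1(ii) gives $L_c\le C_0|x|^2$.

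The class is invariant under $f\mapsto f(t\,\cdot)/t$ for $t>0$. The process $X/\sqrt\varepsilon$ solves (2) with drift $f(\sqrt\varepsilon\,\cdot)/\sqrt\varepsilon$, whose energy is $L_c(\sqrt\varepsilon\,\cdot)/\varepsilon$.

For the upper bound, take $\varepsilon=2C_0/\log m$ and form $\tilde L_c$ from the points $x_i/\sqrt\varepsilon$. Let $\hat V(x)$ be $\varepsilon\tilde L_c(x/\sqrt\varepsilon)$, truncated to $[0,C_0]$. Theorem 5.1 with $\theta=1/2$ bounds its risk by
$$C\varepsilon(1+C_0/\varepsilon)^{1/3}+C_0m^{-2}\le C(\log m)^{-2/3}.$$

For the lower bound, we give for each $\varepsilon$ two planar systems with $B=I$ that are hard to distinguish. If $n>2$, append independent coordinates $\dot x_i=-x_i+u_i$. All these systems are uniformly controllable by constant inputs on a short interval, and lie in $\mathcal S$ when $\Lambda$ is large. Let $\varepsilon_0$ be a small constant.

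*Case $1/(8\log m)\le\varepsilon\le\varepsilon_0$.* Use the drifts $\sqrt\varepsilon f^i(\cdot/\sqrt\varepsilon)$ from Theorem 4.1 with $b=0$. They have the same $\mu_\varepsilon$. Choose $j$ with $\sqrt\varepsilon\,2^j\in(\frac12,1]$. At $\sqrt\varepsilon\,2^je_1$, their energies differ by at least $c\varepsilon^{2/3}\ge c(\log m)^{-2/3}$.

*Case $\varepsilon>\varepsilon_0$.* Compare $f=-x$ with the drift given by (17) for $\phi=1$ and $\Psi=\eta\chi(r)\sin\vartheta$. Here $\chi\ge0$ is a nonzero bump supported in $(\frac12,1)$, and $\eta$ is small in terms of $\varepsilon_0$. The invariant measures agree. On the ray $\vartheta=0$ we have $v_\vartheta=0$ and $v_r=\eta\chi/r$. By (16), the energies at $e_1$ differ by a positive constant.

*Case $\varepsilon<1/(8\log m)$.* Compare the drifts $-\frac12\nabla V_i$, where $V_0=|x|^2$ and $V_1=|x|^2+\chi(|x|)$. Now $\chi$ is smooth and nondecreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. By (16), the energies at $e_1$ differ by $1$. The invariant densities are proportional to $e^{-V_i/\varepsilon}$, so their total variation distance is at most $e^{-1/(4\varepsilon)}\le m^{-2}$.

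In each case the laws of the two samples are within $1/m$ in total variation. Le Cam's two-point inequality gives the lower bound. ∎

The same scaling turns Theorem 3.1 into a global small-noise estimate. For systems in $\mathcal S$, the density $\rho_\varepsilon$ of $\mu_\varepsilon$ satisfies
$$\big|\varepsilon\log(\varepsilon^{n/2}\rho_\varepsilon)+L_c\big|\le C\big(\varepsilon+\varepsilon^{2/3}L_c^{1/3}\big)\quad\text{on }\mathbb R^n,$$
and Theorem 4.1 shows that the exponent $2/3$ is optimal over $\mathcal S$. For comparison, Chaintron and Daudin [7] obtain the vanishing viscosity rate $\varepsilon\log(1/\varepsilon)$ for nondegenerate quadratic Hamilton–Jacobi equations on a finite horizon, with semiconcave data. The class $\mathcal S$ imposes no bound on second derivatives.

## 6. Conclusion

For dissipative, uniformly controllable systems, the relation $\rho\propto e^{-L_c}$ holds at fixed noise up to a lower-order term in the exponent. When $\ell=1$, the order of that term is optimal and measures the information about $L_c$ that the invariant measure lacks. The kernel gramian of Bouvrie and Hamzi recovers the energy to this order once a logarithm is taken, with no assumption of linearity in the feature space.

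We have not treated state-dependent input matrices or the observability energy. We also do not know the optimal exponent when $\ell>1$, or under additional bounds on second derivatives. Proposition 4.1 shows that an extension to fluid models forced in only a few modes will need more than Hörmander's condition.

## References

[1] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[2] A. Biswas and V. S. Borkar, Small noise asymptotics for invariant densities for a class of diffusions: a control theoretic view (with erratum), arXiv:1107.2277.

[3] V. I. Bogachev, *Differentiable Measures and the Malliavin Calculus*, AMS, 2010.

[4] V. I. Bogachev, N. V. Krylov, M. Röckner and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*, AMS, 2015.

[5] S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.* 9 (2005).

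[6] J. Bouvrie and B. Hamzi, Kernel methods for the approximation of some key quantities of nonlinear systems, arXiv:1204.0563.

[7] L.-P. Chaintron and S. Daudin, Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton–Jacobi equations, arXiv:2502.09103.

[8] P.-E. Chaudru de Raynal, S. Menozzi, A. Pesce and X. Zhang, Heat kernel and gradient estimates for kinetic SDEs with low regularity coefficients, *Bull. Sci. Math.* 183 (2023).

[9] F. Delarue and S. Menozzi, Density estimates for a random noise propagating through a chain of differential equations, *J. Funct. Anal.* 259 (2010).

[10] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[11] Y. Gao and Y. Han, Selection principle for weak KAM solutions on $\mathbb R^n$ via large deviation principle for diffusions, arXiv:2611.03292.

[12] T. Grafke, T. Schäfer and E. Vanden-Eijnden, Sharp asymptotic estimates for expectations, probabilities, and mean first passage times in stochastic systems with small noise, arXiv:2103.04837.

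[13] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[14] G. Metafune, D. Pallara and A. Rhandi, Global properties of invariant measures, *J. Funct. Anal.* 223 (2005).

[15] T. Mikami, Asymptotic expansions of the invariant density of a Markov process with a small parameter, *Ann. Inst. H. Poincaré Probab. Statist.* 24 (1988).

[16] C. Mou, W. Qi, Z. Shen and Y. Yi, Quasi-potential of stationary and quasi-stationary densities: existence, regularity, and applications, arXiv:2506.17546.

[17] A. J. Newman and P. S. Krishnaprasad, Computing balanced realizations for nonlinear systems, *Proc. MTNS*, 2000.

[18] J. R. Norris and D. W. Stroock, Estimates on the fundamental solution to heat flows with uniformly elliptic coefficients, *Proc. London Math. Soc.* 62 (1991).

[19] E. Pauwels, F. Bach and J.-P. Vert, Relating leverage scores and density using regularized Christoffel functions, *NeurIPS*, 2018; arXiv:1805.07943.

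[20] J. M. A. Scherpen, Balancing for nonlinear systems, *Systems Control Lett.* 21 (1993).

[21] S.-J. Sheu, Asymptotic behavior of the invariant density of a diffusion Markov process with small diffusion, *SIAM J. Math. Anal.* 17 (1986).
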